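\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mtx}[1]{\bm{#1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}_n}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}

\title[Schur complements of empirical Markov matrices]{Dimension-free Estimates for Schur Complements\\ of Empirical Markov Matrices}
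\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang and Li gave dimension-free error bounds of the same order for the maximum likelihood estimator and the symmetric counting estimator of a Markov chain. We ask whether the two fitted chains also move correctly within a set $A$ of states when the states in between have barely been observed. For maximum likelihood they do. The fitted chain censored to $A$ has error $\mathcal{O}((n\eta_p)^{-1/2}+|A|/n)$, where $n$ is the sample size and $\eta_p$ is the iterated Poincar\'e gap, and the dependence on $|A|$ is sharp. For symmetric counting they do not: the sample size must be at least of the order of the number of states, and a commute time can be replaced by its square. The upper bounds come from a sharp comparison between Schur complements and random Eulerian circuits.
\end{abstract}
\maketitle

\section{Introduction}
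An estimated transition matrix is usually an intermediate step. The fitted chain is then used to compute commute times, rates of transition between sets of states, or the probability of reaching one state before another \cite{MSV,TWPN}. These quantities are nonlinear functions of the whole matrix, even when they concern only two or three states.

Let $\mtx{P}$ be an irreducible transition matrix on a set $\Omega$ of $d$ states, with invariant distribution $\mu$, and let $u_1,\dots,u_n$ be a trajectory with $u_1\sim\nu$. The maximum likelihood estimator (MLE) of $\mtx{D}_\mu\mtx{P}=[\mu(u)p(u,v)]$ is the matrix of transition frequencies. We use its cyclic form
\begin{equation}\label{eq:MLE}
\mtx{R}_n:=\frac1n\Big(\sum_{k=1}^{n-1}\mtx{E}_{u_ku_{k+1}}+\mtx{E}_{u_nu_1}\Big),
\end{equation}
where $\mtx{E}_{uv}$ is a matrix unit. Normalizing the rows gives a \emph{fitted chain} $\hat{\mtx{P}}$ on the visited states. The last term in \eqref{eq:MLE} makes this chain irreducible, with the empirical distribution $\hat\mu$ as its invariant distribution.

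Huang and Li \cite{HL} proved that the Frobenius error of MLE is $\mathcal{O}((n\eta_p(\mtx{P}))^{-1/2})$, where $\eta_p(\mtx{P})$ is the iterated Poincar\'e gap (IP gap). For reversible chains they introduced the Symmetric Counting Estimation (SCE), whose output $\mtx{H}_n$ is symmetric, and proved the same rate for it. Neither bound involves $d$. Both remain informative when $n\ll d$, although most rows of the fitted chain may then rest on a single observation. This suggests a question.
\begin{quote}
\emph{When most rows of the fitted chain are wrong, does it still move correctly between the states that have been observed often?}
\end{quote}
The motion within a set $A\subset\Omega$ is described by the \emph{censored chain} $\mtx{P}_A$, which is the chain watched only during its visits to $A$. The matrix $\mtx{D}_\mu\mtx{P}_A$ is obtained from $\mtx{D}_\mu\mtx{P}$ by a Schur complement operation $\Sc_A$, so the question concerns $\Sc_A(\mtx{R}_n)$ and $\Sc_A(\mtx{H}_n)$. It cannot be settled by continuity. In the regime $n\ll d$, even the two-step probability $\hat{\mtx{P}}^2(u,u)$ can be wrong at a state of mass $1/3$ (Example~\ref{ex:two-step}).

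Our first result compares two ways of estimating $\mtx{D}_\mu\mtx{P}_A$. One fits a chain and then censors it. The other deletes from the trajectory all states outside $A$ and then counts transitions, which gives a matrix $\mtx{C}_n^A$.

\begin{theorem}\label{thm:intro1}
For every chain, every $n$ and every nonempty $A\subset\Omega$, almost surely
\[
\big\|\Sc_A(\mtx{R}_n)-\E\big[\mtx{C}_n^A\,\big|\,\mtx{R}_n,u_1,u_n\big]\big\|_1\le\frac{4(|A|-1)}{n},
\]
where $\|\cdot\|_1$ is the entry-wise $\ell_1$ norm. The constant $4$ is optimal for every $|A|\ge2$.
\end{theorem}

Thus the fitted chain carries out the Rao--Blackwell averaging of the direct count, up to four counts for each state of $A$. The number of states outside $A$ plays no role. It follows that the Schur complements of $\mtx{R}_n$ onto small sets obey the rate that \cite{HL} obtained for $\mtx{R}_n$ itself.

\begin{theorem}\label{thm:intro2}
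For every nonempty $A\subset\Omega$,
\[
\E\big\|\Sc_A(\mtx{R}_n)-\mtx{D}_\mu\mtx{P}_A\big\|_{\F}\le4\sqrt{\frac{\|\nu/\mu\|_\infty\,\mu(A)}{n\,\eta_p(\mtx{P})}}+\frac{2|A|}{n}.
\]
The order $|A|/n$ of the second term cannot be improved.
\end{theorem}

The answer for SCE is the opposite one, and it is already visible on two states. The off-diagonal entry of $\mtx{D}_\mu\mtx{P}_{\{u,v\}}$ is $1/\kappa$, where $\kappa$ is the commute time between $u$ and $v$.

\begin{theorem}\label{thm:intro3}
For arbitrarily large $\kappa$ and every $n$, there is a reversible chain with two states $u,v$ of commute time $\kappa$ such that, with probability at least $0.9$, their commute time in the chain fitted by SCE is at least $c\kappa^2$. Here $c>0$ is an absolute constant, and the spectral gap, $\mu(u)$ and $\mu(v)$ depend only on $\kappa$.
\end{theorem}

On the same chains, the commute time fitted by MLE converges to $\kappa$ as $n\to\infty$. So imposing detailed balance on the estimate can destroy its consistency, even though the true chain satisfies detailed balance.

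Section~\ref{sec:main} fixes the notation, gives the full statements and discusses earlier work. Section~\ref{sec:euler} contains the combinatorial part of the argument. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Appendix~\ref{sec:appendix} proves a known covering property in the form that we use.

\section{Non-asymptotic estimates of censored chains}\label{sec:main}

\subsection{Fundamentals}
\subsubsection{Notation}
We write $e_u$ for a coordinate vector, $\mtx{E}_{uv}=e_ue_v^{\T}$, and $\mtx{D}_f$ for the diagonal matrix of a vector $f$. A matrix indexed by a subset of $\Omega$ is extended by zeros to $\Omega\times\Omega$. The letters $c,C$ denote positive absolute constants. Throughout, $d\ge2$, the matrix $\mtx{P}$ is irreducible, and $\beta:=\|\nu/\mu\|_\infty$. With $\|\cdot\|_\mu$ the norm of $L_2(\mu)$, the IP gap \cite{Cha,HL} is
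\[
\eta_p(\mtx{P}):=\min\big\{\|(\Id-\mtx{P})h\|_\mu:\ \E_\mu h=0,\ \|h\|_\mu=1\big\}\in(0,2].
\]
For reversible $\mtx{P}$ it equals the usual spectral gap $\eta(\mtx{P})$. Finally, let
\[
\K:=\operatorname{conv}\big\{(e_a-e_{a'})(e_b-e_{b'})^{\T}:\ a,a',b,b'\in\Omega\big\}.
\]
This set satisfies $\K=-\K$. Each of its elements has entry-wise $\ell_1$ norm at most $4$ and Frobenius norm at most $2$, and its sum over any rectangle $A_1\times A_2$ lies in $[-1,1]$.

\subsubsection{Censored chains}
A \emph{flow matrix} is a nonzero nonnegative matrix $\mtx{F}$ whose row sums and column sums form the same vector $f$, and whose chain $\mtx{D}_f^{-1}\mtx{F}$ on $\supp f$ is irreducible. For $A\subset\Omega$, put $B=\supp f\setminus A$ and
\begin{equation}\label{eq:schur}
\Sc_A(\mtx{F}):=\mtx{F}_{AA}+\mtx{F}_{AB}\big[(\mtx{D}_f-\mtx{F})_{BB}\big]^{-1}\mtx{F}_{BA},
\end{equation}
with $\Sc_A(\mtx{F}):=0$ if $A$ does not meet $\supp f$. Then $(\mtx{D}_f)_{AA}-\Sc_A(\mtx{F})$ is the Schur complement of the Laplacian $\mtx{D}_f-\mtx{F}$ onto $A$. The $(a,b)$ entry of $\Sc_A(\mtx{F})$ is $f(a)$ times the probability that the chain started at $a$ makes its next visit to $A$ at $b$. The row and column sums of $\Sc_A(\mtx{F})$ equal $f$ on $A$; see \cite{Mey}. In particular,
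\[
\Sc_A(\mtx{D}_\mu\mtx{P})=\mtx{D}_\mu\mtx{P}_A,\qquad \Sc_A(\mtx{R}_n)=\mtx{D}_{\hat\mu}\hat{\mtx{P}}_A.
\]

The \emph{capacity} between disjoint nonempty sets $A_1,A_2$ is
\[
\capa(\mtx{F}):=\sum_{a\in A_1,\,b\in A_2}\Sc_{A_1\cup A_2}(\mtx{F})(a,b).
\]
If $\mtx{F}$ has total mass one, this is the long-run rate of passages from $A_1$ to $A_2$. For two singletons it is the reciprocal of the commute time \cite[Corollary 2.8]{AF}, which we take to be infinite when the capacity is zero. For symmetric $\mtx{F}$, the Dirichlet principle states that
\begin{equation}\label{eq:dirichlet}
\capa(\mtx{F})=\min\Big\{\frac12\sum_{x,y}\mtx{F}(x,y)\big(g(x)-g(y)\big)^2:\ g|_{A_1}=0,\ g|_{A_2}=1\Big\}.
\end{equation}

\subsubsection{The estimators}
Let $\G$ be the $\sigma$-field generated by $(\mtx{R}_n,u_1,u_n)$. If $y_1,\dots,y_m$ are the terms of $u_1,\dots,u_n$ that lie in $A$, the \emph{direct count} is
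\[
\mtx{C}_n^A:=\frac1n\Big(\sum_{i=1}^{m-1}\mtx{E}_{y_iy_{i+1}}+\mtx{E}_{y_my_1}\Big),
\]
and $\mtx{C}_n^A:=0$ if $m=0$.

The SCE of \cite{HL} can be described as follows. Draw $x_1\sim\nu$. At step $k$, draw $z_k\sim p(x_k,\cdot)$, and toss a fair coin to decide whether to \emph{stay} ($x_{k+1}=x_k$) or to \emph{move} ($x_{k+1}=z_k$). The output is the flow matrix
\begin{equation}\label{eq:SCE}
\mtx{H}_n:=\frac1{2n}\sum_{k=1}^n\big(\mtx{E}_{x_kz_k}+\mtx{E}_{z_kx_k}\big).
\end{equation}
If one always moves, \eqref{eq:SCE} is the symmetrized count matrix of an ordinary trajectory.

\subsection{Main results}
We begin with the full version of Theorem~\ref{thm:intro1}.

\begin{theorem}\label{thm:structure}
For every initial distribution, every $n\ge1$ and every nonempty $A\subset\Omega$, almost surely
\[
\Sc_A(\mtx{R}_n)-\E\big[\mtx{C}_n^A\,\big|\,\G\big]\in\frac{|A|-1}{n}\,\K .
\]
\end{theorem}

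The next theorem collects the resulting error bounds. Its first two parts need no spectral gap, and its last part allows $A$ to be chosen after seeing the data.

\begin{theorem}\label{thm:MLE}
Let $A\subset\Omega$ be nonempty.
\begin{enumerate}
\item\label{it:tail} For every initial distribution and every $t>0$,
\[
\PP\Big\{\big\|\mtx{D}_{\hat\mu}(\hat{\mtx{P}}_A-\mtx{P}_A)\big\|_{\F}\ge t+\frac{2|A|}{n}\Big\}\le3\exp\Big(-\frac{nt^2}{8}\Big).
\]
\item\label{it:bias} If $\nu=\mu$, then $\big\|\E\,\Sc_A(\mtx{R}_n)-\mtx{D}_\mu\mtx{P}_A\big\|_1\le4|A|/n$.
\item\label{it:mse} The mean square error satisfies
\[
\Big(\E\big\|\Sc_A(\mtx{R}_n)-\mtx{D}_\mu\mtx{P}_A\big\|_{\F}^2\Big)^{1/2}\le4\sqrt{\frac{\beta\,\mu(A)}{n\,\eta_p(\mtx{P})}}+\frac{2|A|}{n}.
\]
\item\label{it:uniform} Uniformly over the sets,
\[
\E\max_{\emptyset\ne A\subset\Omega}\frac1{|A|}\big\|\Sc_A(\mtx{R}_n)-\mtx{D}_\mu\mtx{P}_A\big\|_{\F}^2\le\frac Cn\Big(\log(2n)+\frac{\beta}{\eta_p(\mtx{P})}\Big).
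\]
\end{enumerate}
\end{theorem}

Transition rates are often small, so we also give a bound in relative error.

\begin{corollary}\label{cor:rate}
Let $A_1,A_2$ be disjoint and nonempty. Put $A=A_1\cup A_2$, $\gamma=\capa(\mtx{D}_\mu\mtx{P})$ and $q_*=\max_{a\in A_1}\sum_{b\in A_2}\mtx{P}_A(a,b)$. Then
\[
\bigg(\E\Big(\frac{\capa(\mtx{R}_n)}{\gamma}-1\Big)^2\bigg)^{1/2}\le\sqrt{\frac{\beta}{n\gamma}}\bigg(1+2\sqrt{\frac{q_*}{\eta_p(\mtx{P})}}\bigg)+\frac{|A|}{n\gamma}.
\]
\end{corollary}

The dependence on $|A|$ is a property of the fitted chain and cannot be removed.

\begin{theorem}\label{thm:sharp}
The following lower bounds hold.
\begin{enumerate}
\item\label{it:sharp1} For every $k\ge1$ and $\varepsilon>0$, there are a reversible chain, a set $A$ of size $k+1$ and an integer $n$ such that $\|\Sc_A(\mtx{R}_n)-\E[\mtx{C}_n^A\mid\G]\|_1\ge(4-\varepsilon)k/n$ with positive probability.
\item\label{it:sharp2} For every $k\ge2$, there are a reversible chain with $\eta(\mtx{P})=1-1/\sqrt2$, an initial distribution with $\beta=4$, and a set $A$ of size $k+1$ such that
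\[
\big\|\E\,\Sc_A(\mtx{R}_n)-\mtx{D}_\mu\mtx{P}_A\big\|_{\F}\ge ck/n\qquad\text{for all even }n\ge2k.
\]
\end{enumerate}
\end{theorem}

For symmetric counting we use the \emph{layered chain} of length $\ell\ge2$ and width $r\ge1$. It has layers $0,1,\dots,\ell$. The end layers are single states $u$ and $v$, and each inner layer has $r$ states. The layer index performs a simple random walk reflected at $0$ and $\ell$, and at each step the state is chosen uniformly in the new layer. This chain is reversible, and its eigenvalues are $\cos(j\pi/\ell)$, $0\le j\le\ell$, together with zeros. For the capacity between $u$ and $v$, and for every $r$,
\begin{equation}\label{eq:layered}
\mu(u)=\mu(v)=\frac1{2\ell},\qquad\eta(\mtx{P})=1-\cos\frac\pi\ell,\qquad q_*=\frac1\ell,\qquad\gamma=\capa(\mtx{D}_\mu\mtx{P})=\frac1{2\ell^2}.
\end{equation}

\begin{theorem}\label{thm:SCE}
Consider the layered chain with $\nu=\mu$. Let $\mtx{H}_n$ be either the output of SCE or the symmetrized count matrix of a trajectory.
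\begin{enumerate}
\item\label{it:sce1} If $\ell=2$, so that $\eta(\mtx{P})=1$ and $d=r+2$, then
\[
\E\capa(\mtx{H}_n)\le\Big(1-\frac14\min\Big\{1,\frac rn\Big\}\Big)\gamma .
\]
\item\label{it:sce2} If $\ell\ge4$ and $\delta>0$, then $\capa(\mtx{H}_n)\le96\gamma^2/\delta$ with probability at least $1-\delta-n^2/r$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro3} is the case $\delta=1/20$, $r=20n^2$. In contrast, Corollary~\ref{cor:rate} and \eqref{eq:layered} show that $\capa(\mtx{R}_n)$ has relative error $\mathcal{O}(\sqrt{\ell^3/n})$ for $n\ge\ell^3$, uniformly in $r$.

\subsection{Related works}
Non-asymptotic guarantees for all rows of $\hat{\mtx{P}}$ \cite{WK,CDL} or for its spectral gap \cite{HKL} require a trajectory that visits every state. Cheikhi and Russo \cite{CR} and Cheng and Weare \cite{CW} compare plug-in and direct estimates of value functions, committors and passage times through central limit theorems, in which the chain is fixed and the sample size tends to infinity. The bounds of \cite{HL} are dimension-free, but concern only $\mtx{R}_n$ and $\mtx{H}_n$ themselves. Theorem~\ref{thm:MLE} extends the rate for $\mtx{R}_n$ to every Schur complement with $|A|\lesssim\sqrt{n/\eta_p(\mtx{P})}$.

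The closest work relates plug-in estimates to Rao--Blackwell averages when the data consist of independent episodes. Gr\"unew\"alder and Obermayer \cite{GO}, building on Singh and Sutton \cite{SS}, identify the two for acyclic chains and in a special cyclic case. The preprint \cite{TC} considers complete cycles from a fixed state of a countable chain. It compares fitted passage times and rewards with the conditional mean of the first-visit estimator, and notes that they differ on the word $a,i,j,i,a$. This word is the smallest instance of the example in Theorem~\ref{thm:sharp}(\ref{it:sharp1}). Lemma~\ref{lem:mean} below belongs to this circle of ideas, and we do not claim it as new. It treats the excursions from $A$ as separate episodes. In one trajectory they must in addition fit together into a single path, and this constraint changes their law. Theorem~\ref{thm:structure} bounds the effect of the constraint, sharply and for an arbitrary set $A$. We know of no earlier bound of this kind.

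The description of a trajectory with given counts as a random Eulerian circuit is classical \cite{Whi,DF}. Bouchet \cite{Bou} represented the circuits of a graph with all in- and out-degrees equal to two by principal minors of a skew-symmetric matrix. Anari \cite{Ana} used this representation, together with switching networks for higher degrees, to sample Eulerian circuits, and proved a stochastic covering property for the resulting measures. We use these ideas, with the exact switching networks discussed in \cite{AH}. The additional step here is to attach a reflection to each state of $A$. Passing from separate excursions to a single circuit then amounts to conditioning on only $|A|-1$ bits.

For a fixed reversible chain, symmetrized counts are asymptotically efficient \cite{GW}. Theorem~\ref{thm:SCE} shows that this need not help before $n$ exceeds $d$. The direction of the bias agrees with the known fact that symmetrization decreases capacities \cite{GL}. The effect is due to finite sampling, unlike the coarse-graining bias of Markov state models studied in \cite{AWZ}, which persists with infinite data.

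\section{Eulerian circuits of the count graph}\label{sec:euler}
In this section $\mtx{N}$ is a flow matrix with integer entries and row sums $N(w)$. Its \emph{count graph} has the vertices $w$ with $N(w)>0$, and $\mtx{N}(x,y)$ distinguishable edges from $x$ to $y$. We fix a nonempty set $A$ of vertices and study two random decompositions of the edges into excursions from $A$. One is produced by the trajectory, and the other has mean $\Sc_A(\mtx{N})$. We then couple them.

\subsection{Construction of the wirings}
A \emph{wiring} at a vertex is a bijection from its incoming edges to its outgoing edges. It specifies the successor of each incoming edge. An \emph{Eulerian circuit} is a choice of wirings at all vertices that joins the edges into one closed trail. Such a choice exists because the count graph is connected and balanced.

For a nonempty vertex set $S$, an \emph{$S$-wiring} is a choice of wirings at the vertices outside $S$. It partitions the edges into \emph{excursions}, which are trails from $S$ to $S$ with no interior vertex in $S$, and closed trails that avoid $S$. It is \emph{proper} if there are no such closed trails. Every Eulerian circuit restricts to a proper $S$-wiring. For a proper $A$-wiring $\pi$, let $\mtx{X}(\pi)(a,b)$ be the number of its excursions from $a$ to $b$.

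We write $\pi_{\mathrm{free}}$ for a uniformly random proper $A$-wiring, and $\pi_{\mathrm{circ}}$ for the $A$-wiring of a uniformly random Eulerian circuit.

\begin{lemma}\label{lem:sufficiency}
Let $\mtx{N}=n\mtx{R}_n$, and let $A$ be a nonempty set of visited states. Conditionally on $\G$, the matrix $n\mtx{C}_n^A$ has the law of $\mtx{X}(\pi_{\mathrm{circ}})$.
\end{lemma}
\begin{proof}
Put $\mtx{N}'=\mtx{N}-\mtx{E}_{u_nu_1}$. All trajectories with the given $(\mtx{R}_n,u_1,u_n)$ have the same probability $\nu(u_1)\prod_{x,y}p(x,y)^{\mtx{N}'(x,y)}$. Mark one edge from $u_n$ to $u_1$. Cutting an Eulerian circuit at this edge gives one of these trajectories, and each of them comes from exactly $\prod_{x,y}\mtx{N}'(x,y)!$ circuits. So a uniform circuit yields the conditional law of the trajectory. Its excursions correspond to the cyclically consecutive visits to $A$.
\end{proof}

\subsection{The mean of the free wiring}
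\begin{lemma}\label{lem:mean}
We have $\E\,\mtx{X}(\pi_{\mathrm{free}})=\Sc_A(\mtx{N})$.
\end{lemma}
\begin{proof}
The \emph{origin} of an edge is the first vertex of the excursion that contains it. Fix $a\in A$. We claim that all edges leaving a vertex $w$ have the same probability $\rho(w)$ of having origin $a$. For $w\in A$ this holds with $\rho(w)=\one\{w=a\}$.

Let $w\notin A$, and condition on the wirings outside $A\cup\{w\}$. They form a proper $(A\cup\{w\})$-wiring. Call its excursions from $A$ to $w$ \emph{heads}, and those from $w$ to $w$ \emph{loops}. The wiring at $w$ is uniform among those that create no closed trail made of loops. This condition does not involve the successors of the last edges of the heads. The conditional law is therefore invariant under permutations of these successors. Starting from an edge that leaves $w$ and going backwards through loops, we arrive at exactly one head, and by the invariance this head is uniform. Hence the conditional probability that the edge has origin $a$ is the fraction of heads that start at $a$. This proves the claim.

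At a vertex $w\notin A$, equally many incoming and outgoing edges have origin $a$. Taking expectations gives
\[
\sum_x\rho(x)\mtx{N}(x,w)=\rho(w)N(w),\qquad w\notin A.
\]
With $B$ the set of vertices outside $A$, this says that $\rho_B^{\T}(\mtx{D}_N-\mtx{N})_{BB}=e_a^{\T}\mtx{N}_{AB}$. The expected number of excursions from $a$ to $b$ is $\sum_x\rho(x)\mtx{N}(x,b)$, which equals $\Sc_A(\mtx{N})(a,b)$ by \eqref{eq:schur}.
\end{proof}

\subsection{Coupling of the two wirings}
We first prove a statement about products of reflections. A \emph{reflection} is a matrix $\Id-2bb^{\T}$ with $b$ a unit vector. The permutation matrix of a transposition is an example.

Let $\mtx{O}$ be an orthogonal matrix, let $\mtx{Q}_1,\dots,\mtx{Q}_m$ be reflections, and let $p_1,\dots,p_m\in(0,1)$. For $x\in\{0,1\}^m$ define
\begin{equation}\label{eq:weight}
\mtx{V}(x):=\mtx{O}\mtx{Q}_1^{x_1}\cdots\mtx{Q}_m^{x_m},\qquad W(x):=\det\big(\Id-\mtx{V}(x)\big)\prod_{j=1}^mp_j^{x_j}(1-p_j)^{1-x_j}.
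\end{equation}
Since $\mtx{V}(x)$ is real orthogonal, $W(x)\ge0$. We call the coordinates of $x$ \emph{switches}, and say that switch $j$ is off if $x_j=0$.

\begin{lemma}\label{lem:reflections}
Let $j_1,\dots,j_k$ be distinct switches that are all off in some $x^*$ with $W(x^*)>0$. Then there are random vectors $x^{(0)},\dots,x^{(k)}$ on one probability space such that
\begin{enumerate}
\item the law of $x^{(i)}$ is proportional to $W(x)\one\{x_{j_1}=\dots=x_{j_i}=0\}$;
\item $x^{(i-1)}$ and $x^{(i)}$ differ in at most one switch other than $j_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Encode $x$ by the set $J=\{j:x_j\ne x_j^*\}$. We show that $W(x)/W(x^*)$ is the principal minor, indexed by $J$, of a fixed real skew-symmetric matrix.

Put $\mtx{V}_*=\mtx{V}(x^*)$ and $\mtx{B}_j=\mtx{Q}_{j+1}^{x^*_{j+1}}\cdots\mtx{Q}_m^{x^*_m}$, and write the reflection $\mtx{B}_j^{-1}\mtx{Q}_j\mtx{B}_j$ as $\Id-2b_jb_j^{\T}$. By telescoping,
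\[
\mtx{V}(x)=\mtx{V}_*\prod_{j\in J}(\Id-2b_jb_j^{\T}),
\]
with the factors in increasing order. Let $\mtx{Y}$ have the columns $b_1,\dots,b_m$. Let $\mtx{T}$ be upper triangular, with diagonal entries $1/2$ and $\mtx{T}(i,j)=b_i^{\T}b_j$ for $i<j$, so that $\mtx{T}+\mtx{T}^{\T}=\mtx{Y}^{\T}\mtx{Y}$. Write $\mtx{Y}_J$ for the columns and $\mtx{T}_J$ for the principal submatrix indexed by $J$. Induction on $|J|$, using the inverse of a block triangular matrix, gives the compact WY formula \cite{SV}
\[
\prod_{j\in J}(\Id-2b_jb_j^{\T})=\Id-\mtx{Y}_J\mtx{T}_J^{-1}\mtx{Y}_J^{\T}.
\]
The matrix $\mtx{L}=(\Id-\mtx{V}_*)^{-1}\mtx{V}_*$ has transpose $(\mtx{V}_*-\Id)^{-1}$, so $\mtx{L}+\mtx{L}^{\T}=-\Id$. Therefore $\mtx{Z}=2(\mtx{T}+\mtx{Y}^{\T}\mtx{L}\mtx{Y})$ is skew-symmetric. Since $\det\mtx{T}_J=2^{-|J|}$,
\[
\frac{\det(\Id-\mtx{V}(x))}{\det(\Id-\mtx{V}_*)}=\det\big(\Id+\mtx{L}\mtx{Y}_J\mtx{T}_J^{-1}\mtx{Y}_J^{\T}\big)=\det\big(\Id+\mtx{T}_J^{-1}\mtx{Y}_J^{\T}\mtx{L}\mtx{Y}_J\big)=\det\mtx{Z}_J.
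\]
The remaining factor of $W(x)/W(x^*)$ has the form $\prod_{j\in J}\theta_j$ with $\theta_j>0$. It is absorbed by multiplying row $j$ and column $j$ of $\mtx{Z}$ by $\sqrt{\theta_j}$.

The condition $x_{j_i}=0$ means $j_i\notin J$, and imposing it deletes one row and one column of $\mtx{Z}$. We can thus apply Lemma~\ref{lem:covering} to $j_1,\dots,j_k$ in turn and glue the $k$ couplings together.
\end{proof}

If two excursions pass through a vertex outside $A$, exchanging their continuations from that vertex is called a \emph{tail swap}.

\begin{theorem}\label{thm:coupling}
The wirings $\pi_{\mathrm{free}}$ and $\pi_{\mathrm{circ}}$ can be coupled so that one is obtained from the other by at most $|A|-1$ tail swaps. Under this coupling,
\[
\mtx{X}(\pi_{\mathrm{free}})-\mtx{X}(\pi_{\mathrm{circ}})\in(|A|-1)\,\K .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the switches.} A uniform permutation of $s$ objects is a product of fixed transpositions, each applied independently with a suitable probability \cite{AH}. Indeed, permute the first $s-1$ objects uniformly, and then apply $(s,s-1),(s-1,s-2),\dots,(2,1)$ in this order with probabilities $\frac{s-1}{s},\frac{s-2}{s-1},\dots,\frac12$. Object $s$ ends in a uniform position, and given that position the other objects are in uniform order.

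We work with matrices indexed by the edges of the count graph. Fix a wiring at every vertex, and let $\mtx{O}(e,e')=1$ if $e'$ is the successor of $e$, and $0$ otherwise. We list the reflections $\mtx{Q}_j$ vertex by vertex. At each vertex we take transpositions of its outgoing edges, with probabilities that generate a uniform permutation. At each $a\in A$ we follow them by one \emph{stop switch}. This is the reflection $\Id-2\mtx{J}_a$ with probability $1/2$, where $\mtx{J}_a$ is the orthogonal projection onto the indicator vector of the edges leaving $a$.

Define $W$ by \eqref{eq:weight}. The transposition switches of $x$ determine a wiring at every vertex. Under the product weights alone, these wirings are independent and uniform.

\emph{Step 2: the effect of the stop switches.} Let $\emptyset\ne S\subset A$. We claim that, under the law proportional to $W$ and conditioned on the stop switches of $A\setminus S$ being off, the $S$-wiring is uniform among the proper $S$-wirings.

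Fix the switches at the vertices outside $S$, and sum $W$ over the switches at the vertices of $S$. For any matrices $\mtx{U}_1,\mtx{U}_2$, the function $t\mapsto\det(\Id-\mtx{U}_1(\Id-2tbb^{\T})\mtx{U}_2)$ is affine, because $t$ multiplies a matrix of rank at most one. Summing over a switch therefore replaces its factor inside the determinant by the mean of that factor. We do this for the switches of $S$, one at a time. On the block of edges leaving $a\in S$, the product of the means of the transposition factors is the mean of a uniform permutation matrix, namely $\mtx{J}_a$. The stop switch has mean $\Id-\mtx{J}_a$. The block is thus replaced by $\mtx{J}_a(\Id-\mtx{J}_a)=0$.

The determinant becomes $\det(\Id-\mtx{U})$, where $\mtx{U}(e,e')=1$ if $e'$ is the successor of $e$ at a vertex outside $S$, and $0$ otherwise. If the $S$-wiring is proper, then $\mtx{U}$ is nilpotent and the determinant is $1$. If not, $\mtx{U}$ fixes the indicator vector of a closed trail and the determinant is $0$. Proper $S$-wirings exist, so the conditioning event has positive weight and the claim follows.

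\emph{Step 3: the coupling.} Fix $o\in A$ and put $k=|A|-1$. By Step 2 we may apply Lemma~\ref{lem:reflections} to the $k$ stop switches of $A\setminus\{o\}$. Let $\pi_i$ be the $A$-wiring of $x^{(i)}$. Each $\pi_i$ is proper by Step 2, since a closed trail that avoids $A$ also avoids every $S\subset A$. The case $S=A$ shows that $\pi_0$ has the law of $\pi_{\mathrm{free}}$. Every proper $\{o\}$-wiring extends to exactly $(N(o)-1)!$ Eulerian circuits, so the case $S=\{o\}$ shows that $\pi_k$ has the law of $\pi_{\mathrm{circ}}$.

The vectors $x^{(i-1)}$ and $x^{(i)}$ differ in at most one transposition switch. Flipping such a switch multiplies the permutation at its vertex by a transposition. So either $\pi_i=\pi_{i-1}$, or two edges entering a vertex outside $A$ exchange their successors. These edges lie on different excursions of $\pi_{i-1}$. Otherwise the segment between them would become a closed trail of $\pi_i$ that avoids $A$. The change is therefore a tail swap. It replaces excursions $a\to b$ and $a'\to b'$ by $a\to b'$ and $a'\to b$, so that
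\[
\mtx{X}(\pi_{i-1})-\mtx{X}(\pi_i)=(e_a-e_{a'})(e_b-e_{b'})^{\T}\in\K .
\]
Summing over $i$ completes the proof.
\end{proof}

\section{Non-asymptotic error bounds}\label{sec:upper}

\subsection{Comparison with the direct count}
\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Condition on $\G$. If no state of $A$ is visited, both matrices vanish. Otherwise we may delete the unvisited states from $A$, which changes neither matrix and only shrinks $(|A|-1)\K$. With $\mtx{N}=n\mtx{R}_n$, Lemmas~\ref{lem:sufficiency} and~\ref{lem:mean} give
\[
n\Sc_A(\mtx{R}_n)-n\E\big[\mtx{C}_n^A\,\big|\,\G\big]=\E\,\mtx{X}(\pi_{\mathrm{free}})-\E\,\mtx{X}(\pi_{\mathrm{circ}}),
\]
where the expectations on the right are over the wirings only. This lies in $(|A|-1)\K$ by Theorem~\ref{thm:coupling} and convexity.
\end{proof}

\begin{remark}
By Jensen's inequality, the expected Frobenius error of $\Sc_A(\mtx{R}_n)$ exceeds that of $\mtx{C}_n^A$ by at most $2(|A|-1)/n$, for every chain. It can be much smaller. Take the layered chain with $\ell=2$, $r=1$, $n=2m$ and $\nu=\mu$. The number $X$ of visits to $u$ is binomial with parameters $m$ and $1/2$, and
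\[
\capa(\mtx{R}_n)=\frac{X(m-X)}{nm}=\frac18-\frac{(X-m/2)^2}{nm}.
\]
Its error has order $1/n$, while the corresponding entry of $\mtx{C}_n^{\{u,v\}}$ has fluctuations of order $n^{-1/2}$.
\end{remark}

\subsection{Tail and expectation bounds}
Continue the trajectory beyond time $n$. Let $t_1<t_2<\cdots$ be the times of its visits to $A$, let $y_i=u_{t_i}$, and let $m$ be the number of $i$ with $t_i\le n$. Define
\[
\mtx{M}_A:=\sum_{i=1}^n\one\{t_i\le n\}\,e_{y_i}\big(e_{y_{i+1}}^{\T}-e_{y_i}^{\T}\mtx{P}_A\big).
\]
By the strong Markov property, the summands are martingale differences. The squared Frobenius norm of the $i$th one is at most $2$, and its conditional mean is at most $\one\{t_i\le n\}$. When $m\ge1$,
\[
n\mtx{C}_n^A=n\mtx{D}_{\hat\mu}\mtx{P}_A+\mtx{M}_A+e_{y_m}(e_{y_1}-e_{y_{m+1}})^{\T},
\]
and when $m=0$ the same identity holds without the last term. Since $\hat\mu$ is $\G$-measurable, Theorem~\ref{thm:structure} yields
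\begin{equation}\label{eq:decomposition}
\Sc_A(\mtx{R}_n)=\mtx{D}_{\hat\mu}\mtx{P}_A+\frac1n\bar{\mtx{M}}_A+\mtx{\Delta}_A,\qquad\bar{\mtx{M}}_A:=\E[\mtx{M}_A\mid\G],
\end{equation}
where
\begin{equation}\label{eq:remainder}
\|\mtx{\Delta}_A\|_1\le\frac{4|A|}n,\qquad\|\mtx{\Delta}_A\|_{\F}\le\frac{2|A|}n,\qquad\max_{A_1,A_2}\Big|\sum_{a\in A_1,\,b\in A_2}\mtx{\Delta}_A(a,b)\Big|\le\frac{|A|}n.
\end{equation}

The IP gap enters only through Chatterjee's variance bound \cite{Cha}: for every $h:\Omega\to\R$,
\begin{equation}\label{eq:variance}
\E\big(\E_{\hat\mu}h-\E_\mu h\big)^2\le\frac{4\beta\|h\|_\mu^2}{n\,\eta_p(\mtx{P})}.
\end{equation}
To see this, assume that $\E_\mu h=0$ and write $h=(\Id-\mtx{P})g$ with $\|g\|_\mu\le\|h\|_\mu/\eta_p(\mtx{P})$. For the stationary chain,
\[
\E\Big(\sum_{k=1}^nh(u_k)\Big)^2\le2\sum_{k=1}^n\big\langle h,(\Id-\mtx{P}^{n-k+1})g\big\rangle_\mu\le4n\|h\|_\mu\|g\|_\mu .
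\]
Replacing the initial distribution by $\nu$ costs at most a factor $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:MLE}(\ref{it:tail})(\ref{it:bias})(\ref{it:mse})]
Pinelis \cite[Theorem 3.5]{Pin} proved that a sum of Hilbert space valued martingale differences with norms at most $b_i$ has norm at least $s$ with probability at most $2\exp(-s^2/(2\sum_ib_i^2))$. Hence $\PP\{\|\mtx{M}_A\|_{\F}\ge s\}\le2\exp(-s^2/(4n))$. Integrating this bound and using Jensen's inequality, we get
\begin{equation}\label{eq:exp}
\E\exp\Big(\frac{\|\bar{\mtx{M}}_A\|_{\F}^2}{8n}\Big)\le\E\exp\Big(\frac{\|\mtx{M}_A\|_{\F}^2}{8n}\Big)\le3.
\end{equation}
Part (\ref{it:tail}) follows from \eqref{eq:decomposition}, \eqref{eq:remainder} and Markov's inequality.

For part (\ref{it:bias}), take expectations in \eqref{eq:decomposition} and use $\E\hat\mu=\mu$ and $\E\bar{\mtx{M}}_A=0$.

For part (\ref{it:mse}), we have $\E\|\bar{\mtx{M}}_A\|_{\F}^2\le\E\|\mtx{M}_A\|_{\F}^2\le\E m\le\beta n\mu(A)$. The rows of $\mtx{P}_A$ have Euclidean norm at most one, so \eqref{eq:variance} gives
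\[
\E\big\|(\mtx{D}_{\hat\mu}-\mtx{D}_\mu)\mtx{P}_A\big\|_{\F}^2\le\sum_{a\in A}\E\big(\hat\mu(a)-\mu(a)\big)^2\le\frac{4\beta\mu(A)}{n\,\eta_p(\mtx{P})}.
\]
Now apply the triangle inequality to \eqref{eq:decomposition}, and use $\eta_p(\mtx{P})\le2$ and $2+\sqrt2\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MLE}(\ref{it:uniform})]
We first show that states of small mass can be dropped. For a flow matrix $\mtx{F}$ with row sums $f$, and for $A'\subset A$,
\begin{equation}\label{eq:drop}
\|\Sc_A(\mtx{F})-\Sc_{A'}(\mtx{F})\|_1\le3f(A\setminus A').
\end{equation}
Indeed, the entries of $\Sc_A(\mtx{F})$ outside $A'\times A'$ have sum at most $2f(A\setminus A')$. On $A'\times A'$, the difference $\Sc_{A'}(\mtx{F})-\Sc_A(\mtx{F})$ is nonnegative. Comparing row sums shows that its total equals the sum of $\Sc_A(\mtx{F})$ over $A'\times(A\setminus A')$, which is at most $f(A\setminus A')$.

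Let $\Omega_*=\{w:\mu(w)\ge1/n\}$, so that $|\Omega_*|\le n$. Let $\zeta$ be the maximum of $\|\bar{\mtx{M}}_A\|_{\F}^2/(8n|A|)$ over the nonempty $A\subset\Omega_*$, with $\zeta=0$ if $\Omega_*$ is empty. By \eqref{eq:exp}, for $s\ge0$,
\[
\PP\{\zeta\ge\log(2n)+s\}\le\sum_{k\ge1}n^k\cdot3(2n)^{-k}\mathrm{e}^{-ks}\le3\mathrm{e}^{-s}.
\]
Hence $\E\zeta\le\log(2n)+3$.

Let $|A|=k\le n$ and $A'=A\cap\Omega_*$. Then $\mu(A\setminus A')\le k/n$ and $\hat\mu(A\setminus A')\le k/n+\sqrt k\,\|\hat\mu-\mu\|_2$. Apply \eqref{eq:decomposition} to $A'$, and \eqref{eq:drop} to both $\mtx{R}_n$ and $\mtx{D}_\mu\mtx{P}$. Since $k/n\le\sqrt{k/n}$, this gives
\[
\big\|\Sc_A(\mtx{R}_n)-\mtx{D}_\mu\mtx{P}_A\big\|_{\F}\le\sqrt k\,\Big(\sqrt{\frac{8\zeta}n}+\frac8{\sqrt n}+4\|\hat\mu-\mu\|_2\Big).
\]
The inequality also holds for $k>n$, because its left side is at most $2$. Finally, $\E\|\hat\mu-\mu\|_2^2\le4\beta/(n\eta_p(\mtx{P}))$ by \eqref{eq:variance}.
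\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $q(a)=\sum_{b\in A_2}\mtx{P}_A(a,b)$ for $a\in A_1$, and $q=0$ elsewhere. Then $\E_\mu q=\gamma$ and $\|q\|_\mu^2\le q_*\gamma$. Sum \eqref{eq:decomposition} over $A_1\times A_2$. The first term becomes $\E_{\hat\mu}q$, whose mean square distance from $\gamma$ is at most $4\beta q_*\gamma/(n\eta_p(\mtx{P}))$ by \eqref{eq:variance}. The sum of $\mtx{M}_A$ over $A_1\times A_2$ is a sum of martingale differences with conditional variances at most $\one\{t_i\le n\}q(y_i)$. Its second moment is therefore at most $\beta n\gamma$, and conditioning on $\G$ does not increase it. The last term contributes at most $|A|/n$ by \eqref{eq:remainder}. The triangle inequality and division by $\gamma$ finish the proof.
\end{proof}

\begin{remark}\label{rem:repair}
For reversible $\mtx{P}$, the matrix $\mtx{D}_\mu\mtx{P}_A$ is symmetric, so symmetrizing $\Sc_A(\mtx{R}_n)$ does not increase its Frobenius error. Censoring first and symmetrizing afterwards thus gives a reversible estimate of $\mtx{P}_A$ that satisfies Theorem~\ref{thm:MLE}(\ref{it:mse})(\ref{it:uniform}). Theorem~\ref{thm:SCE} shows that the two steps cannot be interchanged.

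There is also one reversible estimate that works for all $A$ at once. Put $\varrho(\mtx{F},\mtx{F}')=\max_A|A|^{-1/2}\|\Sc_A(\mtx{F})-\Sc_A(\mtx{F}')\|_{\F}$. Choose a symmetric flow matrix $\mtx{F}$ of mass one that minimizes $\varrho(\mtx{F},\mtx{R}_n)$ up to $1/n$. Then $\varrho(\mtx{F},\mtx{D}_\mu\mtx{P})\le2\varrho(\mtx{R}_n,\mtx{D}_\mu\mtx{P})+1/n$, so $\mtx{F}$ satisfies Theorem~\ref{thm:MLE}(\ref{it:uniform}) with a larger constant. We do not know how to compute such an estimate efficiently.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{Limits of the fitted chain}
A \emph{spider} with $k$ legs of length $\ell$ consists of $k$ paths of $\ell$ edges joined at a common endpoint $o$. We denote their other endpoints by $b_1,\dots,b_k$, and consider the simple random walk started at $o$, with $A=\{o,b_1,\dots,b_k\}$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(\ref{it:sharp1})]
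Let $n=2k\ell$. With positive probability, the closed trajectory runs out and back along each leg exactly once. Every trajectory with these counts has $n\mtx{C}_n^A=\sum_i(\mtx{E}_{ob_i}+\mtx{E}_{b_io})$. The fitted chain is the simple random walk, which crosses a leg that it has entered with probability $1/\ell$. Therefore
\[
n\Sc_A(\mtx{R}_n)-n\E\big[\mtx{C}_n^A\,\big|\,\G\big]=\Big(1-\frac1\ell\Big)\sum_{i=1}^k(e_o-e_{b_i})(e_o-e_{b_i})^{\T}.
\]
This matrix has $\ell_1$ norm $4k(1-1/\ell)$, and $\ell$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(\ref{it:sharp2})]
Take $\ell=2$ and $n=2m$. The eigenvalues of the walk are $0$, $\pm1$ and $\pm1/\sqrt2$. Also $\mu(o)=1/4$ and $(\mtx{D}_\mu\mtx{P}_A)(o,o)=1/8$.

At time $2t$ the walk is at the midpoint of a leg $L_t$. Let $\xi_t=1$ if it next moves to $o$, and $\xi_t=-1$ otherwise. Put
\[
D_i=\sum_{t=1}^m\one\{L_t=i\},\qquad S_i=\sum_{t=1}^m\one\{L_t=i\}\,\xi_t .
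\]
Let $X_i$ be the number of steps of the closed trajectory from the midpoint of leg $i$ to $o$. It equals the number of steps in the opposite direction. Closing the trajectory directs its last step to $o$, so $X_i\ge(D_i+S_i)/2\ge0$. With the convention $0/0=0$,
\[
n\Sc_A(\mtx{R}_n)(o,o)=\sum_{i=1}^k\frac{X_i^2}{D_i}\ge\sum_{i=1}^k\Big(\frac{D_i}4+\frac{S_i}2+\frac{S_i^2}{4D_i}\Big).
\]
Since $\sum_iD_i/4=n/8$ and $\E S_i=0$, it suffices to show that $\E[S_i^2/D_i]\ge c$.

The sum $S_i$ is a martingale with quadratic variation $D_i$. Hence $\E S_i^2=\E D_i=\lambda$, where $\lambda=m/k\ge1$, and Burkholder's inequality gives $\E S_i^4\le C\,\E D_i^2$. The leg is redrawn uniformly whenever $\xi_t=1$, so
\[
\E D_i^2\le\sum_{s,t=1}^m\frac1k\Big(2^{-|s-t|}+\frac1k\Big)\le3\lambda+\lambda^2\le4\lambda^2 .
\]
Two applications of the Cauchy--Schwarz inequality now give
\[
\lambda^2\le\E\Big[\frac{S_i^2}{D_i}\Big]\,\E\big[S_i^2D_i\big]\le\E\Big[\frac{S_i^2}{D_i}\Big]\big(\E S_i^4\,\E D_i^2\big)^{1/2}\le C\lambda^2\,\E\Big[\frac{S_i^2}{D_i}\Big].\qedhere
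\]
\end{proof}

\begin{example}[Powers of the fitted chain]\label{ex:two-step}
Consider a chain that starts at $o$ and jumps from $o$ to one of $r$ other states, chosen uniformly. At each of these it stays with probability $1/2$ and otherwise returns to $o$. For $r\ge2$ we have $\eta(\mtx{P})=1/2$, $\mu(o)=1/3$ and $\mtx{P}^2(o,o)=1/2$. With probability at least $1-n^2/r$, all sojourns away from $o$ take place at different states. Then $\hat{\mtx{P}}^2(o,o)$ is the average of the reciprocal sojourn lengths, up to the effect of the closing step. If $n\to\infty$ and $r/n^2\to\infty$, it converges in probability to $\sum_{j\ge1}2^{-j}/j=\log2$. So Theorem~\ref{thm:MLE} has no analogue for the powers of $\hat{\mtx{P}}$.
\end{example}

\subsection{Failure of symmetric counting}
We condition on the sequence of decisions to stay or move in \eqref{eq:SCE}. The arguments below hold for every such sequence, so they cover both estimators. Each $x_k$ has law $\mu$. Given the layers of the $n+1$ draws $x_1,z_1,\dots,z_n$, their positions within the layers are independent and uniform.

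\begin{proof}[Proof of Theorem~\ref{thm:SCE}(\ref{it:sce1})]
Each recorded pair $\{x_k,z_k\}$ joins an inner state to $u$ or $v$. Suppose that the inner state $w$ lies in $D_w\ge1$ pairs, of which $X_w$ contain $u$. By \eqref{eq:schur},
\[
\capa(\mtx{H}_n)=\frac1{2n}\sum_w\frac{X_w(D_w-X_w)}{D_w},\qquad\sum_wD_w=n .
\]
Condition on which draws are inner states, and on their values. The other draws are then independent and uniform on $\{u,v\}$. So $X_w$ is a combination of independent fair Bernoulli variables, with nonnegative integer coefficients that sum to $D_w$. Its mean is $D_w/2$ and its variance is at least $D_w/4$. The conditional mean of $X_w(D_w-X_w)/D_w$ is therefore at most $(D_w-1)/4$. If $V$ is the number of distinct inner states drawn, we obtain
\[
\E\capa(\mtx{H}_n)\le\frac18\Big(1-\frac{\E V}n\Big).
\]
The number $J$ of inner draws among $z_1,\dots,z_n$ has mean $n/2$. The sequence $\phi(j)=r(1-(1-1/r)^j)$ is concave and $\phi(0)=0$. Hence
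\[
\E V\ge\E\phi(J)\ge\frac{\E J}n\,\phi(n)\ge\frac r2\big(1-\mathrm{e}^{-n/r}\big)\ge\frac14\min\{r,n\}.
\]
Since $\gamma=1/8$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SCE}(\ref{it:sce2})]
The draws form a tree, in which $z_k$ is attached to the draw that served as $x_k$. Its \emph{spine} consists of $x_1$ and the draws to which the procedure moved. The spine is a stationary trajectory of at most $n$ steps, and all other draws are leaves attached to it. With probability at least $1-n^2/r$, no inner state is drawn twice. Call this event $\mathcal{E}$.

We define a function $g$ on the tree. On the spine, put $g=0$ at the times spent in layers $0$ and $1$, and $g=1$ at the times spent in layers $\ell-1$ and $\ell$. Interpolate linearly in time between consecutive such times. Extend $g$ by a constant before the first and after the last of them, and put $g=0$ if there are none. Give each leaf the value of its parent. Every draw equal to $u$ then has value $0$, and every draw equal to $v$ has value $1$.

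On $\mathcal{E}$, the function $g$ is thus a function of the state, and \eqref{eq:dirichlet} gives
\[
\capa(\mtx{H}_n)\le Y:=\frac1{2n}\sum_{\text{crossings}}\frac1{\text{duration}} .
\]
Here a \emph{crossing} is a segment of the spine from layer $1$ to layer $\ell-1$, or the reverse, whose other points lie strictly between these layers.

Put $L=\ell-2$. Let $S_t$ be a simple random walk on $\mathbb{Z}$ started at $0$, and let $\tau$ be the first $t\ge1$ with $S_t\notin\{1,\dots,L-1\}$. Conditioning on the first step and stopping the martingale $\sinh(\theta S_t)/\cosh^t\theta$ gives
\[
\E\big[(\cosh\theta)^{-\tau};\,S_\tau=L\big]=\frac{\tanh\theta}{2\sinh L\theta},\qquad\theta>0 .
\]
We have $1/\tau=\int_0^\infty(\cosh\theta)^{-\tau}\tanh\theta\,\mathrm{d}\theta$ and $L\ge\ell/2$. Therefore
\[
\E\Big[\frac1\tau;\,S_\tau=L\Big]=\int_0^\infty\frac{\tanh^2\theta}{2\sinh L\theta}\,\mathrm{d}\theta\le\frac1{2L^3}\int_0^\infty\frac{y^2}{\sinh y}\,\mathrm{d}y\le\frac3{L^3}\le\frac{24}{\ell^3},
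\]
where we used that the last integral equals $4\sum_{j\ge0}(2j+1)^{-3}<6$. A crossing can start at no more than $n$ times, and at each of them the spine is in layer $1$ or $\ell-1$ with probability $2/\ell$. Hence
\[
\E Y\le\frac1{2n}\cdot n\cdot\frac2\ell\cdot\frac{24}{\ell^3}=\frac{24}{\ell^4}=96\gamma^2 .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{remark}
Maximizing the likelihood under detailed balance does not help. For an irreducible reversible matrix $[q(x,y)]$, a closed trajectory and its reversal have the same product of transition probabilities. Hence $\sum_{x,y}\mtx{R}_n(x,y)\log q(x,y)$ is maximized, among such matrices on the visited states, by the chain of $(\mtx{R}_n+\mtx{R}_n^{\T})/2$. Let $\mtx{H}_n$ be the symmetrized count matrix of $u_1,\dots,u_{n+1}$. By \eqref{eq:dirichlet}, the capacity of $(\mtx{R}_n+\mtx{R}_n^{\T})/2$ is at most $\capa(\mtx{H}_n)+1/(2n)$. So Theorem~\ref{thm:SCE} applies to it up to this additive term.
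\end{remark}

\begin{remark}
Symmetrizing a flow matrix can do no worse than square the capacity. Let $\mtx{F}$ have mass one and capacity $\gamma>0$ between $u$ and $v$. Let $\rho(x)$ be the probability that the chain of $\mtx{F}^{\T}$, started at $x$, hits $u$ before $v$. For every $g$ with $g(u)=0$ and $g(v)=1$, summation by parts gives
\[
\gamma=\sum_{x,y}\mtx{F}(x,y)\big(\rho(x)-\tfrac12\big)\big(g(y)-g(x)\big).
\]
The Cauchy--Schwarz inequality and \eqref{eq:dirichlet} then yield $\capa((\mtx{F}+\mtx{F}^{\T})/2)\ge2\gamma^2$.
\end{remark}

\appendix
\section{Covering property of skew-determinantal measures}\label{sec:appendix}
Stochastic covering for the measures below is due to Anari \cite[Section 7]{Ana}. We include a short proof of the form that we need. The passage from an orthogonal matrix to a coupling also appears in \cite{Aar}.

\begin{lemma}\label{lem:covering}
Let $\mtx{Z}$ be a real skew-symmetric $m\times m$ matrix, and let $X$ be a random subset of $\{1,\dots,m\}$ with $\PP\{X=J\}\propto\det\mtx{Z}_J$, where the empty minor is $1$. Fix $j$, and let $X'$ have the law of $X$ conditioned on $j\notin X$. Then $X$ and $X'$ can be coupled so that $X\setminus\{j\}$ and $X'$ differ in at most one element.
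\end{lemma}
\begin{proof}
Assume that $j=1$. We work in the exterior algebra of $\R^m$, with its standard orthonormal basis $(e_J)$. Let $\mtx{Z}'$ be $\mtx{Z}$ without its first row and column, and put
\[
\omega=\sum_{1<i<k}\mtx{Z}(i,k)\,e_i\wedge e_k,\qquad a=\sum_{k>1}\mtx{Z}(1,k)\,e_k,\qquad\psi_0=\exp(\omega),\qquad\psi_1=a\wedge\psi_0 .
\]
Then $\sum_J\Pf(\mtx{Z}_J)e_J=\exp(e_1\wedge a+\omega)=\psi_0+e_1\wedge\psi_1$, and $\det\mtx{Z}_J=\Pf(\mtx{Z}_J)^2$. If $\psi_1=0$, then $1\notin X$ almost surely and there is nothing to prove. Otherwise, the normalized squared coordinates of $\psi_0$ and $\psi_1$ are the laws $\lambda_0$ and $\lambda_1$ of $X\setminus\{1\}$ given $1\notin X$ and given $1\in X$, respectively.

For $z$ in the span of $e_2,\dots,e_m$, let $\iota_z$ be the adjoint of $\psi\mapsto z\wedge\psi$, and let $c_z\psi=z\wedge\psi+\iota_z\psi$. The operator $c_z$ is symmetric and $c_z^2=\|z\|_2^2\,\Id$. Since $\iota_z\omega=-\mtx{Z}'z$, we have
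\[
c_z\psi_0=\big((\Id-\mtx{Z}')z\big)\wedge\psi_0 .
\]
The matrix $\Id-\mtx{Z}'$ is invertible because $\mtx{Z}'$ is skew-symmetric. Take $z=(\Id-\mtx{Z}')^{-1}a$. Then the orthogonal operator $c_z/\|z\|_2$ maps $\psi_0/\|\psi_0\|$ to $\psi_1/\|\psi_1\|$, and its matrix connects only sets that differ in exactly one element.

Let $\mathcal{X}$ be a family of sets, and let $\mathcal{N}$ consist of the sets that differ in exactly one element from some member of $\mathcal{X}$. The coordinates of $c_z\psi_0$ in $\mathcal{X}$ depend only on the coordinates of $\psi_0$ in $\mathcal{N}$. Orthogonality therefore gives $\lambda_1(\mathcal{X})\le\lambda_0(\mathcal{N})$. By the weighted form of Hall's marriage theorem, $\lambda_1$ and $\lambda_0$ have a coupling in which the two sets differ in exactly one element. Put $X'=X$ when $1\notin X$, and use this coupling when $1\in X$. In both cases $X'$ has conditional law $\lambda_0$.
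\end{proof}

\end{document}
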